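\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of stability and convergence of a second order implicit difference scheme for time-space fractional convection-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Huang, Ji, Carpentieri and Alikhanov introduced an implicit difference scheme on uniform meshes for time-space fractional convection-diffusion equations whose coefficients depend only on time. We give a short, self-contained proof that the scheme is unconditionally stable in the discrete $L_2$ norm for nonnegative diffusion coefficients. We also prove convergence of order $\mathcal O(\tau^2+h^2)$ when the coefficients are bounded, the solution is smooth, and its extension by zero has the Fourier decay required by the weighted Gr\"unwald formula. The proof rests on two observations. The temporal weights interlace with values of the Caputo kernel, and the real part of the spatial symbol can be bounded by the triangle inequality. No sign analysis of the Gr\"unwald weights, induction over time levels or Gr\"onwall inequality is needed. The argument covers all orders $0<\alpha\le1$ in time and $1<\beta\le2$ in space.
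\end{abstract}

\section{Introduction}

Fractional derivatives are a standard tool for modelling anomalous transport; see \cite{Pod,SKM} for the underlying calculus. This paper concerns the time-space fractional convection-diffusion equation (TSFCDE)
\begin{equation}\label{pde}
\begin{cases}
\partial^\alpha_{0,t}u=\gamma(t)u_x+d_+(t)\,{}_aD^\beta_xu+d_-(t)\,{}_xD^\beta_bu+f(x,t),\\
u(x,0)=\phi(x),\qquad u(a,t)=u(b,t)=0,
\end{cases}
\end{equation}
for $a<x<b$ and $0<t\le T$. Throughout, $0<\alpha\le1$, $1<\beta\le2$, $\gamma$ is real and $d_\pm\ge0$. The Caputo and Riemann--Liouville derivatives are
\begin{gather*}
\partial^\alpha_{0,t}y=\frac1{\Gamma(1-\alpha)}\int_0^t\frac{y'(s)\,ds}{(t-s)^\alpha},\\
{}_aD^\beta_xv=\frac1{\Gamma(2-\beta)}\frac{d^2}{dx^2}\int_a^x\frac{v(\eta)\,d\eta}{(x-\eta)^{\beta-1}},\qquad
{}_xD^\beta_bv=\frac1{\Gamma(2-\beta)}\frac{d^2}{dx^2}\int_x^b\frac{v(\eta)\,d\eta}{(\eta-x)^{\beta-1}}.
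\end{gather*}
For $\alpha=1$ or $\beta=2$ they are the ordinary derivatives.

Gu et al.\ \cite{Gu} discretized \eqref{pde} by Alikhanov's $L2$-$1_\sigma$ formula \cite{Ali} in time and a weighted shifted Gr\"unwald formula \cite{HSC,VLCL} in space. Their main theoretical result \cite[Theorems 2.2 and 2.3]{Gu} is that the scheme is unconditionally stable and converges with order two in both variables. Most of the work behind it lies in quoted lemmas.

In time, those lemmas come from \cite{Ali}. There the inequalities between the weights are obtained from an auxiliary ratio estimate, triple integrals and several separate cases \cite[Lemmas 3 and 4]{Ali}. The energy inequality is obtained by changing variables in two quadratic forms \cite[Lemma 1]{Ali}, and an induction completes the argument. Later treatments use a discrete Gr\"onwall inequality \cite{LMZ1,LMZ2} or barrier functions \cite{KM}. They reach nonuniform meshes and singular solutions, which we do not consider, but they also start from inequalities between the weights.

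In space, \cite{Gu} uses the sign pattern of the Gr\"unwald weights, a bound for the quadratic form by their partial sums, and a lower estimate for their tails. Zhao et al.\ \cite{ZHGL} follow the same route for a related scheme. Another route, through the generating function, was taken for two-term weights by Tian, Zhou and Deng \cite{TZD}. It was refined by Vong and Lyu \cite{VL}, who differentiate the ratio of the imaginary and real parts.

In this paper we shorten both halves of the argument and prove the lemmas instead of quoting them. All the required inequalities between the temporal weights follow from one chain,
\[
c_0\ge k(\sigma)\ge c_1\ge k(1+\sigma)\ge\dots\ge c_j\ge k(j+\sigma),\qquad k(s)=(1-\alpha)s^{-\alpha},
\]
together with the explicit bound $c_0\ge\sigma^{1-\alpha}$. A single summation by parts then yields both the energy inequality and a maximum principle. In space, we factor the symbol and apply the triangle inequality, so that no individual weight is examined. The same factorization gives consistency.

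Several of the ideas are borrowed. The energy inequality and the plan of the stability proof are Alikhanov's. Interlacing is familiar for the $L1$ weights, and integral representations of the $L2$-$1_\sigma$ weights and comparisons with the kernel are also used in \cite{LMZ2}. Applying a nonlocal operator to a squared distance is the device of C\'ordoba and C\'ordoba \cite{CC}. The maximum principle is used as in Kopteva \cite{Kop}. The coercivity bound is a discrete fractional Poincar\'e inequality (compare \cite{CRSTV}), which we obtain by Nash's frequency splitting \cite{Nash}. The consistency arguments are those of \cite{Ali,TZD}, reduced to what second order requires. Our contribution is the short proofs of Lemmas \ref{weights} and \ref{symbol} and the resulting economy of the whole argument.

Two points in the statements of \cite{Gu} have to be made explicit. The stability bound must contain the maximum of the source term over the preceding levels, as it does in \cite[Theorem 1]{Ali}. The convergence theorem needs regularity of the solution extended by zero, which enters \cite{Gu} through the hypothesis of its Lemma 2.2. Without these two provisions the statements are false.

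Section \ref{sec2} recalls the scheme and proves its stability and convergence. Section \ref{sec3} gives two examples that justify the provisions just mentioned, and Section \ref{sec4} concludes.

\section{Implicit difference scheme}\label{sec2}

\subsection{Numerical discretization of the TSFCDE}

Let $h=(b-a)/N$ with $N\ge2$, and put $x_i=a+ih$, $\tau=T/M$, $t_s=s\tau$ and $\sigma=1-\alpha/2$. The letter $C$ denotes constants that depend only on $\alpha,\beta,T$ and $b-a$.

For the time discretization, set $a_0=\sigma^{1-\alpha}$ and, for $m\ge1$,
\begin{align*}
a_m&=(m+\sigma)^{1-\alpha}-(m-1+\sigma)^{1-\alpha},\\
b_m&=\frac{(m+\sigma)^{2-\alpha}-(m-1+\sigma)^{2-\alpha}}{2-\alpha}-\frac{(m+\sigma)^{1-\alpha}+(m-1+\sigma)^{1-\alpha}}2 .
\end{align*}
Fix a level $j$ with $0\le j<M$. Its weights are $c_0=a_0$ if $j=0$, and otherwise
\[
c_0=a_0+b_1,\qquad c_m=a_m-b_m+b_{m+1}\quad(1\le m<j),\qquad c_j=a_j-b_j .
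\]
We suppress their dependence on $j$ and put $c_{j+1}=0$. The $L2$-$1_\sigma$ formula is
\[
\Delta_jy=\rho\sum_{m=0}^jc_m\,(y^{j+1-m}-y^{j-m}),\qquad \rho=\frac{\tau^{-\alpha}}{\Gamma(2-\alpha)} .
\]
For $\alpha=1$ it reduces to $(y^{j+1}-y^j)/\tau$. With $k(s)=(1-\alpha)s^{-\alpha}$, integration by parts gives, for $m\ge1$,
\begin{equation}\label{ab}
\begin{aligned}
a_m&=\int_0^1k(m+\sigma-r)\,dr,\\
b_m&=\int_0^1(r-\tfrac12)\,k(m+\sigma-r)\,dr=\frac12\int_0^1r(1-r)\,|k'(m+\sigma-r)|\,dr .
\end{aligned}
\end{equation}

\begin{lemma}\label{ctime}
If $y\in\mathcal C^3[0,T]$ and $y^s=y(t_s)$, then
\[
|\partial^\alpha_{0,t}y(t_{j+\sigma})-\Delta_jy|\le C\tau^2\max|y'''| .
\]
\end{lemma}
\noindent\textbf{Proof}. For $\alpha=1$ this is the error of a central difference. Let $\alpha<1$ and $e_s=y^{s+1}-y^s$. For $0\le r\le1$, Taylor's formula gives
\[
\tau y'(t_{s+r})=e_s+(r-\tfrac12)\,\tau^2y''(t_{s+1/2})+\mathcal O(\tau^3).
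\]
For $s<j$ we may replace $\tau^2y''(t_{s+1/2})$ by $e_{s+1}-e_s$, with an error of the same order. Insert these expansions into
\[
\partial^\alpha_{0,t}y(t_{j+\sigma})=\rho\int_0^{j+\sigma}k(j+\sigma-r)\,\tau y'(t_r)\,dr .
\]
By \eqref{ab}, the cell $[j-m,j-m+1]$ with $m\ge1$ contributes $a_me_{j-m}+b_m(e_{j-m+1}-e_{j-m})$ to the integral. The last cell $[j,j+\sigma]$ contributes $a_0e_j$, because
\[
\int_0^\sigma(r-\tfrac12)\,k(\sigma-r)\,dr=\sigma^{1-\alpha}\Big(\frac\sigma{2-\alpha}-\frac12\Big)=0 .
\]
These contributions add up to $\sum_mc_me_{j-m}$. The remainders total at most $C\tau^3\rho\,(j+\sigma)^{1-\alpha}\max|y'''|\le C\tau^2\max|y'''|$. \hfill$\Box$

\medskip
For the space discretization, the weights $\omega_\ell$ are defined by
\[
\sum_{\ell\ge0}\omega_\ell z^\ell=(1-z)^\beta(\lambda_1+\lambda_0z+\lambda_{-1}z^2),\qquad
\lambda_{\pm1}=\frac{\beta^2\pm3\beta+2}{12},\quad\lambda_0=\frac{4-\beta^2}6 .
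\]
Like the binomial series, this series converges absolutely for $|z|\le1$. Let $V_h$ be the space of real sequences $(v_i)_{i\in\mathbb Z}$ that vanish unless $1\le i\le N-1$, and put
\[
\delta_\pm v_i=h^{-\beta}\sum_{\ell\ge0}\omega_\ell\,v_{i\mp(\ell-1)},\qquad \delta_0v_i=\frac{v_{i+1}-v_{i-1}}{2h}.
\]
Write $\iota=\sqrt{-1}$, $\mu=2-\beta\in[0,1)$ and $w=1-e^{-\iota\theta}$, and use principal powers. Substituting $z=1-w$ in the quadratic factor shows that the symbol of $h^\beta\delta_+$ is
\begin{equation}\label{W}
W(\theta)=\sum_{\ell\ge0}\omega_\ell e^{-\iota(\ell-1)\theta}=e^{\iota\theta}w^\beta(1-q),\qquad
q=\frac\mu2\,w+\frac{\mu(1-\mu)}{12}\,w^2 .
\end{equation}

For a continuous function $v$ on $\mathbb R$ that vanishes outside $(a,b)$, let
\[
\hat v(\xi)=\int_{\mathbb R}e^{-\iota\xi x}v(x)\,dx,\qquad |v|_*=\int_{\mathbb R}(1+|\xi|)^{2+\beta}|\hat v(\xi)|\,d\xi .
\]
The condition $|v|_*<\infty$ defines the class $\mathfrak L^{2+\beta}(\mathbb R)$ of \cite{Gu,HSC}, and it implies $v\in\mathcal C^3(\mathbb R)$. For such $v$ we use the classical formula \cite[\S2.9]{Pod}, \cite[\S7]{SKM}
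\begin{equation}\label{mult}
{}_aD^\beta_xv(x)=\frac1{2\pi}\int_{\mathbb R}(\iota\xi)^\beta\,\hat v(\xi)e^{\iota\xi x}\,d\xi,\qquad a<x<b.
\end{equation}

\begin{lemma}\label{cspace}
Let $|v|_*<\infty$ and $v_i=v(x_i)$. Then for $1\le i\le N-1$,
\[
|\delta_+v_i-{}_aD^\beta_xv(x_i)|+|\delta_-v_i-{}_xD^\beta_bv(x_i)|+|\delta_0v_i-v'(x_i)|\le Ch^2|v|_* .
\]
\end{lemma}
\noindent\textbf{Proof}. As $\theta\to0$, \eqref{W} and $\beta+\mu=2$ give
\[
W(\theta)=(\iota\theta)^\beta\big(1+\iota\theta-\tfrac\beta2\iota\theta-\tfrac\mu2\iota\theta+\mathcal O(\theta^2)\big)=(\iota\theta)^\beta\big(1+\mathcal O(\theta^2)\big).
\]
Since $W$ is bounded, $|W(\theta)-(\iota\theta)^\beta|\le C|\theta|^{2+\beta}$ for all real $\theta$. By Fourier inversion, $\delta_+v_i$ is the right side of \eqref{mult} at $x=x_i$ with $h^{-\beta}W(h\xi)$ in place of $(\iota\xi)^\beta$. This bounds the first term, and reflection bounds the second. For the third, use $|h^{-1}\sin(h\xi)-\xi|\le h^2|\xi|^3/6$. \hfill$\Box$

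\medskip
Put $u^{(\sigma)}=\sigma u^{j+1}+(1-\sigma)u^j$, $f_i^{j+\sigma}=f(x_i,t_{j+\sigma})$ and
\[
\Lambda_j=\gamma(t_{j+\sigma})\,\delta_0+d_+(t_{j+\sigma})\,\delta_++d_-(t_{j+\sigma})\,\delta_- .
\]
The scheme of \cite{Gu} determines $u^0,\dots,u^M\in V_h$ from
\begin{equation}\label{ids}
\Delta_ju_i=\Lambda_ju_i^{(\sigma)}+f_i^{j+\sigma},\qquad u_i^0=\phi(x_i),\qquad 1\le i\le N-1,\quad0\le j<M .
\end{equation}

\subsection{Analysis of the implicit difference scheme}

We use $(u,v)=h\sum_{i=1}^{N-1}u_iv_i$ and $\|v\|^2=(v,v)$, and the two constants
\[
\nu=\frac{\beta^2-1}3\,\Big|\cos\frac{\beta\pi}2\Big|>0,\qquad
K=\begin{cases}T^\alpha\,\Gamma(1-\alpha),&\alpha<1,\\ T,&\alpha=1.\end{cases}
\]
We treat the spatial operator first.

\begin{lemma}\label{symbol}
For all real $\theta$, we have $-\operatorname{Re}W(\theta)\ge\nu|w|^\beta$.
\end{lemma}
\noindent\textbf{Proof}. We may assume $w\ne0$. Since $|w-1|=1$, we can write $w=2e^{\iota\varphi}\cos\varphi$ with $|\varphi|<\pi/2$. Also $e^{\iota\theta}w^2=-|w|^2$, so \eqref{W} becomes
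\[
-W=|w|^\beta e^{-\iota\mu\varphi}(1-q).
\]
The triangle inequality, with $|w|=2\cos\varphi\le2$, gives
\[
|q|\le\Big(\mu+\frac{\mu(1-\mu)}3\Big)\cos\varphi=\frac{4-\beta^2}3\cos\varphi\le\frac{4-\beta^2}3\cos\mu\varphi .
\]
Hence $-\operatorname{Re}W\ge|w|^\beta(\cos\mu\varphi-|q|)\ge\frac{\beta^2-1}3|w|^\beta\cos\mu\varphi$. Finally, $\cos\mu\varphi\ge\cos(\mu\pi/2)=|\cos(\beta\pi/2)|$. \hfill$\Box$

\begin{theorem}\label{coercive}
Every $v\in V_h$ satisfies
\[
(\Lambda_jv,v)\le-\kappa_j\|v\|^2,\qquad \kappa_j=\nu\,\frac{d_+(t_{j+\sigma})+d_-(t_{j+\sigma})}{2(b-a)^\beta}\ge0 .
\]
\end{theorem}
\noindent\textbf{Proof}. The operator $\delta_0$ is skew-symmetric and $\delta_-$ is the transpose of $\delta_+$, so it suffices to estimate $(\delta_+v,v)$. Let $P(\theta)=\frac h{2\pi}\big|\sum_nv_ne^{-\iota n\theta}\big|^2$. By Parseval's identity and Lemma \ref{symbol},
\[
\int_{-\pi}^\pi P\,d\theta=\|v\|^2,\qquad -(\delta_+v,v)\ge\nu h^{-\beta}\int_{-\pi}^\pi|w|^\beta P\,d\theta .
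\]
The Cauchy--Schwarz inequality gives $P\le N\|v\|^2/(2\pi)$. Thus the interval $|\theta|\le\pi/(2N)$ carries at most half of the integral of $P$. On the rest of $[-\pi,\pi]$ we have $|w|=2|\sin(\theta/2)|\ge2|\theta|/\pi\ge1/N$. Therefore $-(\delta_+v,v)\ge\frac12\nu(Nh)^{-\beta}\|v\|^2$. \hfill$\Box$

\medskip
We turn to the temporal operator.

\begin{lemma}\label{weights}
The weights of level $j$ satisfy
\[
c_0\ge c_1\ge\dots\ge c_j\ge k(j+\sigma),\qquad \sigma c_1\le(2\sigma-1)c_0 .
\]
\end{lemma}
\noindent\textbf{Proof}. Both $k$ and $|k'|$ are nonincreasing. By \eqref{ab}, $b_1\ge b_2\ge\dots\ge0$, and so for $1\le m\le j$,
\[
k(m+\sigma)\le\int_0^1(\tfrac32-r)\,k(m+\sigma-r)\,dr=a_m-b_m\le c_m\le a_m\le k(m-1+\sigma).
\]
The first inequality holds because $\frac32-r$ is positive with integral one. Moreover $c_0\ge\sigma^{1-\alpha}\ge k(\sigma)$, since $\sigma\ge1-\alpha$. This proves the first assertion. For the second,
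\[
\sigma c_1\le\sigma k(\sigma)=(1-\alpha)\sigma^{1-\alpha}\le(2\sigma-1)c_0 .\tag*{$\Box$}
\]

\begin{lemma}\label{energy}
\emph{(i)} Any $u^0,\dots,u^{j+1}\in V_h$ satisfy $\Delta_j\|u\|^2\le2(\Delta_ju,u^{(\sigma)})$.

\noindent\emph{(ii)} If $F\ge0$ and real numbers $y^0,\dots,y^n$ satisfy $\Delta_jy\le F$ for $0\le j<n$, then $\max_{s\le n}y^s\le y^0+KF$.
\end{lemma}
\noindent\textbf{Proof}. Summation by parts gives
\begin{equation}\label{sbp}
\Delta_jy=\rho\sum_{m=0}^j(c_m-c_{m+1})(y^{j+1}-y^{j-m}).
\end{equation}
By Lemma \ref{weights}, the coefficients $c_m-c_{m+1}$ are nonnegative. Their sum is $c_0$.

(i) Fix $v=u^{(\sigma)}$ and put $z^s=\|u^s-v\|^2\ge0$. As $\Delta_j$ is linear and annihilates constants, $\Delta_j\|u\|^2-2(\Delta_ju,v)=\Delta_jz$. Apply \eqref{sbp} to $z$ and discard the nonpositive terms that contain $z^0,\dots,z^{j-1}$. Since $u^{j+1}-v=(1-\sigma)(u^{j+1}-u^j)$ and $v-u^j=\sigma(u^{j+1}-u^j)$, we obtain
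\[
\Delta_jz\le\rho\big[c_0z^{j+1}-(c_0-c_1)z^j\big]=\rho\big[\sigma^2c_1-(2\sigma-1)c_0\big]\|u^{j+1}-u^j\|^2 .
\]
The last bracket is nonpositive by Lemma \ref{weights}, because $\sigma\le1$.

(ii) For $\alpha=1$, add the inequalities $y^{j+1}-y^j\le\tau F$. For $\alpha<1$, we may assume that the maximum is attained at an index $j+1\ge1$. Then every term in \eqref{sbp} is nonnegative. Keeping only the term $m=j$ gives
\[
F\ge\rho\,k(j+\sigma)\,(y^{j+1}-y^0)=\frac{y^{j+1}-y^0}{t_{j+\sigma}^\alpha\Gamma(1-\alpha)}\ge\frac{y^{j+1}-y^0}K .\tag*{$\Box$}
\]

The stability and convergence theorems now follow.

\begin{theorem}\label{stable}
For all $h$ and $\tau$, the scheme \eqref{ids} has a unique solution, and for $1\le n\le M$,
\begin{equation}\label{stab1}
\|u^n\|\le\|u^0\|+2K\max_{0\le j<n}\|f^{j+\sigma}\| .
\end{equation}
If $d_+(t_{j+\sigma})+d_-(t_{j+\sigma})>0$ for $0\le j<n$, then also
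\begin{equation}\label{stab2}
\|u^n\|^2\le\|u^0\|^2+K\max_{0\le j<n}\frac{\|f^{j+\sigma}\|^2}{2\kappa_j}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof}. The matrix $\rho c_0I-\sigma\Lambda_j$ of each step has a positive definite symmetric part by Theorem \ref{coercive}, so it is invertible. Take the inner product of \eqref{ids} with $2u^{(\sigma)}$. Lemma \ref{energy}(i) and Theorem \ref{coercive} yield
\begin{equation}\label{basic}
\Delta_j\|u\|^2\le2\|f^{j+\sigma}\|\,\|u^{(\sigma)}\|-2\kappa_j\|u^{(\sigma)}\|^2 .
\end{equation}
If $\kappa_j>0$, the right side is at most $\|f^{j+\sigma}\|^2/(2\kappa_j)$, and Lemma \ref{energy}(ii) gives \eqref{stab2}.

In general, let $Y=\max_{s\le n}\|u^s\|$ and $G=\max_{j<n}\|f^{j+\sigma}\|$. For $j<n$, the right side of \eqref{basic} is at most $2GY$. Lemma \ref{energy}(ii) gives $Y^2\le\|u^0\|^2+2KGY\le Y(\|u^0\|+2KG)$, and \eqref{stab1} follows. \hfill$\Box$

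\begin{remark}\rm
The proof allows $\kappa_j$ to be replaced by any positive coercivity constant of $-\Lambda_j$, including the constant $c\ln2$ of \cite{Gu}. For $\alpha<1$, \eqref{stab2} then has exactly the factor $T^\alpha\Gamma(1-\alpha)/(2c\ln2)$ stated in \cite[Theorem 2.2]{Gu}. This is possible because the lower bound for $c_j$ in Lemma \ref{weights} is twice that of \cite[Lemma 4]{Ali}. The bound \eqref{stab1}, whose form is familiar from \cite{LMZ1}, uses only $\operatorname{Re}W\le0$. It remains valid when $d_++d_-$ vanishes.
\end{remark}

Below, $u\in\mathcal C^{4,3}_{x,t}$ means that $\partial_x^p\partial_t^ru$ is continuous on $[a,b]\times[0,T]$ for $p\le4$ and $r\le3$.

\begin{theorem}\label{converge}
Let $\gamma$ and $d_\pm$ be bounded. Let $u\in\mathcal C^{4,3}_{x,t}$ solve \eqref{pde}, and suppose that its extension by zero in $x$ satisfies
\begin{equation}\label{reg}
\sup_{0\le t\le T}|u(\cdot,t)|_*<\infty .
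\end{equation}
Put $E_i^n=u(x_i,t_n)-u_i^n$, where $u_i^n$ solves \eqref{ids}. Then there is a constant $\tilde c$, independent of $h$ and $\tau$, such that
\[
\|E^n\|\le\tilde c\,(\tau^2+h^2),\qquad0\le n\le M .
\]
\end{theorem}
\noindent\textbf{Proof}. Write $U^s=u(\cdot,t_s)$, and let $L_j$ be the spatial operator of \eqref{pde} at time $t_{j+\sigma}$. The error satisfies $E^0=0$ and $\Delta_jE=\Lambda_jE^{(\sigma)}+R^j$, where, at the interior nodes,
\[
R^j=\big[\Delta_jU-\partial^\alpha_{0,t}u(\cdot,t_{j+\sigma})\big]+(L_j-\Lambda_j)U^{(\sigma)}+L_jg,\qquad g=U^{j+\sigma}-U^{(\sigma)} .
\]
The first term is $\mathcal O(\tau^2)$ by Lemma \ref{ctime}. The second is $\mathcal O(h^2)$ by Lemma \ref{cspace} and \eqref{reg}.

For the third, linear interpolation in $t$ gives $|g''|\le\tau^2\max|u_{xxtt}|$. By \eqref{reg}, $g$ and $g'$ vanish at $a$ and $b$. Hence for $\beta<2$,
\[
{}_aD^\beta_xg(x)=\frac1{\Gamma(2-\beta)}\int_a^x(x-\eta)^{1-\beta}g''(\eta)\,d\eta=\mathcal O(\tau^2),
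\]
and for $\beta=2$ this bound is immediate. In the same way ${}_xD^\beta_bg$ and $g'$ are $\mathcal O(\tau^2)$.

All these bounds are uniform in $i$ and $j$, so $\max_j\|R^j\|=\mathcal O(\tau^2+h^2)$. Now apply \eqref{stab1} to $E$. \hfill$\Box$

\section{Two examples}\label{sec3}

The following examples are not needed for the proof. They explain the form in which Theorems \ref{stable} and \ref{converge} are stated.

\medskip
\noindent\textbf{Example 1}. The estimate printed in \cite[Theorem 2.2]{Gu} bounds $u^{j+1}$ by $u^0$ and the current source $f^{j+\sigma}$ alone. To see that the maximum is needed, take constant coefficients with $d_++d_->0$, and let $u^0=0$, $f^\sigma\ne0$ and $f^{1+\sigma}=0$. Then $u^1\ne0$, while the printed estimate would force $u^2=0$. The equation of level $j=1$ would then read
\[
\rho(c_0-c_1)u^1+(1-\sigma)\Lambda_1u^1=0 .
\]
Here $c_0-c_1$ does not depend on $\tau$, and it is positive by Lemma \ref{weights}, since $2\sigma-1<\sigma$. For fixed $h$ and small $\tau$ the equation is therefore impossible.

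\medskip
\noindent\textbf{Example 2}. Smoothness on the closed rectangle does not by itself give second order. Take $(a,b)=(0,1)$, $T=1$, $\beta=3/2$, $d_+=1$ and $d_-=\gamma=0$. Let $u=x(1-x)$, which solves \eqref{pde} with $f=-{}_0D_x^{3/2}u$. Since $2\omega_0+\omega_1=21/32$, the truncation error at the first node is
\[
R_1^0={}_0D_x^{3/2}u(h)-h^{-3/2}\big[\omega_0u(2h)+\omega_1u(h)\big]=\Big(\frac1{\sqrt\pi}-\frac{21}{32}\Big)h^{-1/2}+\mathcal O(h^{1/2}).
\]
Thus $\|R^0\|\ge h^{1/2}|R_1^0|$ stays bounded away from zero as $h\to0$. The first step gives $(\rho c_0I-\sigma\Lambda_0)E^1=R^0$, and for $\tau=h$ this matrix has norm $\mathcal O(h^{-3/2})$. Hence $\|E^1\|$ is at least a positive multiple of $h^{3/2}$.

\medskip
Some condition at the boundary is therefore necessary, although we do not claim that \eqref{reg} is the weakest one. The test solutions in \cite{Gu}, which are multiples of $x^2(1-x)^2$, do not belong to $\mathfrak L^{2+\beta}(\mathbb R)$ when extended by zero. The second order observed for them is explained neither by the proof in \cite{Gu} nor by ours.

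\section{Conclusions}\label{sec4}

The analysis of the scheme \eqref{ids} reduces to two elementary facts, the interlacing of the temporal weights with the Caputo kernel and a bound for the real part of the spatial symbol. They give unconditional stability with explicit constants for $0<\alpha\le1$, $1<\beta\le2$ and nonnegative, time-dependent diffusion coefficients. Under the hypotheses of Theorem \ref{converge} they also give second order convergence. The temporal lemmas hold in any real inner product space, so the same stability proof applies to the $L2$-$1_\sigma$ formula on a uniform mesh with any dissipative spatial discretization. It would be useful to have an equally short error analysis for solutions that are less regular at the boundary.

\end{document}
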